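# Exponential Forgetting and Universality in Time-Varying Opinion Dynamics: What the Temporal Graph Decides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence weights in a social network are rarely known, so stability tests for the time-varying Friedkin–Johnsen (TVFJ) model should ideally use the temporal graph alone. We determine how far such tests can go. We introduce the *defect order*, an integer computed from the graph by a local counting rule, and show that it bounds the state-transition matrix from both sides. When nonzero weights are bounded away from zero, we establish that: (i) initial opinions are forgotten exponentially fast if and only if the defect order grows linearly, whatever the weights; and (ii) decay like $e^{-a(t)}$ with $a(t)\log t/t\to\infty$, for one choice of weights, implies asymptotic stability for every choice. We then study the trust-based model with a strongly connected trust graph, positive self-trust, and agents that are stubborn only when isolated. There, (iii) the sets of trust matrices on which a temporal graph is asymptotically stable are exactly the $G_\delta$ sets, and the time-averaged consensus weights can be any Baire class one function of trust. If the trust graph is also symmetric, (iv) with at least three agents, the equilibrium weights under periodic switching are exactly the subtraction-free rational functions of the trust ratios; and (v) with at least four, decay like $\exp(-t/(\log t)^{1+o(1)})$ can hold at one prescribed trust matrix while asymptotic stability fails at all others. The rate above which stability is a property of the graph is therefore $t/\log t$, up to a factor $(\log t)^{o(1)}$.

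## I. Introduction

An online platform can record who was exposed to whom, and when. It usually cannot measure how much each person trusts the others. A theory of opinion formation on evolving networks is therefore most useful when its conclusions can be read from the contact pattern.

For static networks this is possible. The Friedkin–Johnsen model [2] is stable exactly when each agent is stubborn or is influenced, possibly indirectly, by a stubborn agent [3]. For time-varying networks, Abedinzadeh and Akyol [1] proposed a corresponding program. Their certificates, *defected* and *weakly defected temporal graphs* (DTGs and WDTGs), are time windows in which stubborn influence reaches every agent. They also introduced a trust-based model, in which contacts change while a trust matrix stays fixed.

These certificates are only sufficient. This leaves a basic question: which long-run properties does the temporal graph determine, and which depend on the weights?

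We show that the answer depends on the speed of convergence. Exponential forgetting of the initial opinions is determined by the graph, even when it is not uniform in the starting time, and it has an exact local certificate. The graph still guarantees stability for all decay faster than $\exp(-t/\log t)$, in the sense of Theorem 5. Just below that rate, a temporal graph can be stable for a single trust matrix. With no rate requirement, it can be stable on any prescribed $G_\delta$ set, for instance on the trust matrices whose nonzero entries are all irrational.

**Related Work.** Proskurnikov, Tempo, Cao and Friedkin [4] proved stability when contracting windows of bounded length occur infinitely often. The work [1] expresses this through temporal paths. It also obtains rates for semi-periodic networks, formulas for periodic equilibria, and robustness of uniform exponential stability under small additive perturbations. In consensus theory, windows of unbounded length are known to be insufficient for directed graphs, and sufficient for symmetric graphs with self-loops [5]–[7].

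Our constructions borrow from finite-memory statistics. Read backward in time, the trust-based model is a machine with $n$ states and a clock that tosses coins of unknown bias. Cover [8] showed that such machines can test a bias by repeating rare experiments, and Hirschler and Cover [9] gave a test for irrationality. Acceptance by probabilistic Büchi automata likewise depends on the exact probabilities [10]. Bernoulli factories [11] simulate functions of an unknown bias, and Mossel and Peres [12] realized rational functions by automata whose size depends on the function. Here the agents and the trust graph are prescribed, and we characterize all possible stability sets. Theorem 6 uses AND–OR amplification, as in the coin problem [13]. The subexponential error decay of tandem detectors [14] is a related limitation of bounded memory.

**Contributions.** For weights bounded away from zero, we obtain:

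- a two-sided bound on the state-transition matrix in terms of the defect order (Theorem 1);
- a necessary and sufficient graph condition for exponential forgetting (Theorem 2);
- a decay rate that guarantees stability under arbitrary reweighting (Theorem 5).

For the trust-based model under Assumption 1, we obtain:

- a characterization of all stability sets and time-averaged consensus weights (Theorem 3);
- a characterization of periodic equilibria, for symmetric trust graphs with $n\ge3$ (Theorem 4);
- near-optimality of Theorem 5, for symmetric trust graphs with $n\ge4$ (Theorem 6).

**Organization.** Sections II and III give the notation and the models. Section IV introduces the defect order, and Section V applies it to exponential forgetting. Section VI treats trust-based and periodic dynamics. Section VII locates the robustness threshold, and Section VIII concludes.

## II. Preliminaries and Notation

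The agents form the set $\mathcal V=\{1,\dots,n\}$. We write $\mathbf 1$ for the all-ones vector, $\Delta$ for the set of probability vectors in $\mathbb R^n$, and $\|A\|=\max_i\sum_j|a_{ij}|$. Logarithms are natural, and $\min\emptyset=\infty$.

A $G_\delta$ set is a countable intersection of open sets. For a subset $S$ of a space $\mathcal W$, we say that $\pi:S\to\Delta$ is of *Baire class one* if it is the pointwise limit on $S$ of continuous maps $\mathcal W\to\Delta$.

## III. Opinion Dynamics Model

The TVFJ model for expressed opinions $\mathbf x[t]$ and innate opinions $\mathbf s$ is
$$\mathbf x[t+1]=\Lambda[t]W[t]\,\mathbf x[t]+(I-\Lambda[t])\,\mathbf s. \tag{1}$$
Here $\Lambda[t]$ is diagonal with entries $\lambda_i[t]\in[0,1]$, and $W[t]$ is nonnegative. Row $i$ of $W[t]$ sums to one if $\lambda_i[t]>0$ and vanishes otherwise.

The neighbors of $i$ form the set $\mathcal N_i[t]=\{j:w_{ij}[t]>0\}$. Agent $i$ is *stubborn* at time $t$ if $\lambda_i[t]<1$, and *isolated* if $\mathcal N_i[t]=\emptyset$. The state-transition matrix is
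$$\Phi(t,\tau)=\Lambda[t-1]W[t-1]\cdots\Lambda[\tau]W[\tau],\qquad \Phi(\tau,\tau)=I.$$
Its norm is nonincreasing in $t$ and nondecreasing in $\tau$.

**Definition 1 (Temporal Graph and Admissible Weights).** A *layer* specifies the neighbor sets and the stubborn agents. A *temporal graph* is a sequence of layers. Weights with this pattern are *$w$-admissible*, for $w\in(0,1)$, if all nonzero entries of $\Lambda[t]W[t]$ and $I-\Lambda[t]$ are at least $w$ for all $t$. They are *admissible* if this holds for some $w$.

Every temporal graph has admissible weights, for example uniform ones.

**Definition 2 (Stability and Forgetting).** The model is *asymptotically stable* (AS) if $\|\Phi(t,\tau)\|\to0$ for every $\tau$. It is *exponentially forgetting* (EF) if, for every $\tau$,
$$\limsup_{t\to\infty}\|\Phi(t,\tau)\|^{1/t}<1.$$
It is *exponentially stable* (ES) if $\|\Phi(t,\tau)\|\le c\gamma^{t-\tau}$, with $c$ and $\gamma<1$ independent of $t$ and $\tau$.

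**Definition 3 (Trust-Based Model [1]).** Given neighbor sets, a row-stochastic trust matrix $\hat W$, and functions $f_i$ with $f_i(\emptyset)=0$, set
$$w_{ij}[t]=\frac{\hat w_{ij}}{\sum_{k\in\mathcal N_i[t]}\hat w_{ik}}\quad(j\in\mathcal N_i[t]),\qquad \lambda_i[t]=f_i(\mathcal N_i[t]).$$

These weights take finitely many values, so they are admissible.

## IV. Temporal Network Structure

A window $[\tau,t)$ is a WDTG if every agent at time $t$ is reached by a temporal path from an agent that was stubborn during the window. Equivalently, $\|\Phi(t,\tau)\|<1$. For $w$-admissible weights, every WDTG is also a DTG of [1], with both thresholds equal to $w$. We refine this yes-or-no property to an integer.

**Definition 4 (Defect Order).** Fix $\tau$. Give each agent a counter, with $d_i[\tau]=0$ and
$$d_i[t+1]=\min_{j\in\mathcal N_i[t]}d_j[t]+\chi_i[t]. \tag{2}$$
Here $\chi_i[t]=0$ if $i$ is not stubborn at time $t$ and all its neighbors have the same counter. Otherwise $\chi_i[t]=1$. The *defect order* of the window $[\tau,t)$ is
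$$D(t,\tau)=\min_i d_i[t]\in\{0,1,\dots,\infty\}.$$

Thus an agent adopts the smallest counter it sees, and adds one if it is stubborn or sees disagreement. The rule uses no weights, and its cost is linear in the size of the temporal graph.

Agent $i$ is *promoted to level $k$* at time $t$ if $\chi_i[t]=1$ and $d_i[t+1]=k<\infty$. Let $\delta_k(t)$ be the number of times in $[\tau,t)$ at which some agent is promoted to level $k$. At most $n$ promotions occur per step, so
$$\sum_{k\ge1}\delta_k(t)\le n(t-\tau). \tag{3}$$

**Theorem 1.** *Let the weights be $w$-admissible, and let $D=D(t,\tau)$. If $D=0$, then $\|\Phi(t,\tau)\|=1$. If $D=\infty$, then $\Phi(t,\tau)=0$. Otherwise,*
$$w^{D}\le\|\Phi(t,\tau)\|\le\prod_{k=1}^{D}\bigl(1-w^{\delta_k(t)}\bigr)\le\bigl(1-w^{\,n(t-\tau)/D}\bigr)^{D}. \tag{4}$$

*Proof.* Put $\mathbf u[t]=\Phi(t,\tau)\mathbf 1$ and
$$U_k(t)=\prod_{l=1}^k\bigl(1-w^{\delta_l(t)}\bigr),\qquad U_0=1,\qquad U_\infty=w^\infty=0.$$
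Then $U_k(t)$ is nonincreasing in $k$ and nondecreasing in $t$. We prove by induction on $t$ that
$$w^{d_i[t]}\le u_i[t]\le U_{d_i[t]}(t)\quad\text{for all } i. \tag{5}$$
This holds at $t=\tau$. The value $u_i[t+1]$ is a convex combination of the values $u_j[t]$, $j\in\mathcal N_i[t]$, and of $0$, which has weight $1-\lambda_i[t]$. Let $m$ be the minimum in (2).

*Case 1: $m=\infty$.* All the combined values are zero, so $u_i[t+1]=0$.

*Case 2: $m<\infty$ and $\chi_i[t]=0$.* All values with positive weight lie in $[w^m,U_m(t)]$, and so does their combination.

*Case 3: $m<\infty$ and $\chi_i[t]=1$.* Some neighbor with counter $m$ has weight at least $w$, so $u_i[t+1]\ge w^{m+1}$.

For the upper bound, all the combined values are at most $U_m(t)$. Weight at least $w$ falls either on $0$ or on a neighbor with counter larger than $m$. In both cases that value is at most $U_{m+1}(t)$. Hence
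$$u_i[t+1]\le(1-w)U_m(t)+wU_{m+1}(t)=U_m(t)\bigl(1-w^{\delta_{m+1}(t)+1}\bigr).$$
Agent $i$ is promoted to level $m+1$, so $\delta_{m+1}(t+1)=\delta_{m+1}(t)+1$. The right side is therefore at most $U_{m+1}(t+1)$.

This proves (5). Taking the maximum over $i$ gives the two extreme cases and the first two inequalities of (4). In particular, $\delta_k(t)\ge1$ for $k\le D<\infty$. The function $x\mapsto\log(1-w^x)$ is increasing and concave for $x>0$, so Jensen's inequality and (3) give the last inequality. ∎

**Remark 1.** A window is a WDTG exactly when its defect order is at least one. The agents with positive counters form the reachability sets used in [4]. The higher levels record information that counting windows discards: stubborn influence can be stored by some agents and passed on much later.

## V. Exponential Forgetting of the TVFJ Model

The two sides of (4) are far apart, but they decay exponentially under the same condition.

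**Theorem 2.** *For a temporal graph, put $\rho_\tau=\liminf_{t\to\infty}D(t,\tau)/t$. The following are equivalent:*

1. *The model is EF for some admissible weights.*
2. *The model is EF for all admissible weights.*
3. *$\rho_\tau>0$ for every $\tau$.*

*Moreover, if $0<\rho_\tau<\infty$, then all $w$-admissible weights satisfy*
$$w^{\rho_\tau}\le\limsup_{t\to\infty}\|\Phi(t,\tau)\|^{1/t}\le\bigl(1-w^{n/\rho_\tau}\bigr)^{\rho_\tau}.$$

*Proof.* If $D(t,\tau)=\infty$ for some $t$, then $\Phi$ vanishes from that time on, for all weights, and $\rho_\tau=\infty$. Otherwise $D(t,\tau)\le t$ for all $t$.

In that case the lower bound in (4) shows that the upper limit is at least $w^{\rho_\tau}$. So statement 1 implies statement 3. If $0<\rho<\rho_\tau$, then $D(t,\tau)\ge\rho t$ for large $t$, and (4) gives
$$\|\Phi(t,\tau)\|\le(1-w^{n/\rho})^{\rho t}.$$
Letting $\rho\uparrow\rho_\tau$ proves the upper estimate, and shows that statement 3 implies statement 2. Finally, statement 2 implies statement 1 because admissible weights exist. ∎

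The upper estimate has the form of the semi-periodic rate in [1, Theorem 2], with the period replaced by a long-run average. No periodicity, self-loops or reciprocity are needed.

**Example 1.** Take two agents. During $[4^k,2\cdot4^k)$, each listens only to itself, and only agent 2 is stubborn. During $[2\cdot4^k,4^{k+1})$, nobody is stubborn, agent 2 listens only to itself, and agent 1 listens to both.

Once $4^k\ge\tau$, the first phase raises $d_2$ by $4^k$, and the second raises $d_1$ by at least $4^k$. Hence $\rho_\tau\ge1/16$, and the model is EF for all admissible weights.

However, no window inside a single phase is a WDTG. The model is not ES, and $[0,t)$ contains only $O(\log t)$ disjoint WDTGs. The window bound of [1, Lemma 2] therefore certifies at best polynomial decay.

## VI. Asymptotic Stability of Trust-Based Opinion Dynamics

We now fix the temporal graph and vary the trust matrix.

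**Assumption 1.** There are $n\ge2$ agents and a strongly connected *trust graph* $H=(\mathcal V,E)$ without loops. The trust matrix ranges over the set $\mathcal W$ of row-stochastic matrices that have positive diagonal and satisfy, for $j\ne i$,
$$\hat w_{ij}>0\iff(j,i)\in E.$$
Neighbor sets satisfy $\mathcal N_i\subseteq\{i\}\cup\{j:(j,i)\in E\}$. Finally, $f_i(\mathcal N)=1$ for every nonempty $\mathcal N$, so an agent is stubborn exactly when it is isolated.

For $e=(j,i)\in E$, put
$$\theta_e=\frac{\hat w_{ij}}{\hat w_{ii}+\hat w_{ij}}.$$
These coordinates identify $\mathcal W$ with $(0,1)^E$. We call $H$ *symmetric* if the reverse of each edge is an edge. We consider three regimes.

- **(U)** The layers are unrestricted.
- **(L)** Every non-isolated agent is its own neighbor in every layer, and the undirected graph underlying $H$ is not a path.
- **(R)** Every layer is reciprocal, meaning $j\in\mathcal N_i\iff i\in\mathcal N_j$. The graph $H$ is symmetric, and $n\ge3$.

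The constructions use the following steps, where $e=(j,i)$. An agent whose neighbor set is not listed listens only to itself. In an *idle* layer, every agent does so.

| Step | Neighbor sets | Effect |
|---|---|---|
| reset $i$ | $\mathcal N_i=\emptyset$ | $x_i\leftarrow s_i$ |
| copy $e$ | $\mathcal N_i=\{j\}$ | $x_i\leftarrow x_j$ |
| mix $e$ | $\mathcal N_i=\{i,j\}$ | $x_i\leftarrow(1-\theta_e)x_i+\theta_ex_j$ |
| swap $e$ | $\mathcal N_i=\{j\}$, $\mathcal N_j=\{i\}$ | $x_i\leftrightarrow x_j$ |
| co-mix $e$ | swap, then $\mathcal N_i=\{i,j\}$, $\mathcal N_j=\{i\}$ | $x_i\leftarrow\theta_ex_i+(1-\theta_e)x_j$, with $x_j$ unchanged |

The last two steps require $(i,j)\in E$. Reset and mix are allowed in (L). Reset, swap and co-mix are allowed in (R).

An *operation* is a map $\mathbf x\mapsto\Phi\mathbf x+\Sigma\mathbf s$ whose matrix $\left[\begin{smallmatrix}\Phi&\Sigma\\0&I\end{smallmatrix}\right]$ is row-stochastic and continuous in $\theta$. We measure distances between operations by the norm of the difference of these matrices, so errors at most add under composition.

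A *block* is a finite sequence of layers. An operation is *attainable* in a regime if blocks of that regime approximate it uniformly on each compact subset of $\mathcal W$. Attainable operations are closed under composition and under such limits.

An *$r$-fold soft copy* consists of $r$ mixes in (U) and (L), or of $r$ co-mixes in (R). It uses at most $2r$ layers, and it lies within $2q^r$ of the copy, where
$$q=\max_e\max\{\theta_e,1-\theta_e\}<1.$$
Copies are therefore attainable in all three regimes. To *broadcast* an opinion is to copy it to everyone along a spanning tree directed away from its holder.

The first lemma is a simple case of pebble motion on graphs [15].

**Lemma 1.** *Suppose that the undirected graph underlying $H$ is not a path. Two labeled tokens on distinct vertices can be brought to any other such placement by sliding one token at a time along a directed edge to a free vertex.*

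*Proof.* On a directed cycle of length at least three, all placements are mutually reachable, since the tokens can adjust their gap and advance in turn.

Any slide along an edge $(u,v)$ can be undone. Take a simple directed cycle through that edge. If the other token is off the cycle, continue around it. Otherwise the cycle has length at least three, and the previous observation applies.

The tokens can thus move along undirected edges. By connectivity, they can reach any unordered pair of vertices. They can also be exchanged, either using three neighbors of a vertex of degree at least three or, if there is no such vertex, by going around the graph, which is then a cycle. ∎

**Lemma 2.** *Let $\mu=\prod_e\theta_e^{a_e}(1-\theta_e)^{b_e}$, with nonnegative integer exponents, and let $v\in\mathcal V$. In each regime, the operation*
$$\mathbf x\mapsto\bigl((1-\mu)x_1+\mu s_v\bigr)\mathbf 1$$
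*is attainable.*

*Proof.* Put $y=x_1$. If $v=1$, first copy $y$ to another agent. Then reset $v$, so that two agents hold $y$ and $z=s_v$.

It suffices to show that, for each $e=(j,i)$, we can multiply $z-y$ by $\theta_e$ or by $1-\theta_e$ while some other agent retains $y$. After applying all the factors of $\mu$, we broadcast $z$.

*Regime (L).* By Lemma 1, copies can move $y$ and $z$ to any two agents. With $x_i=z$ and $x_j=y$, a mix gives the factor $1-\theta_e$.

With $x_i=y$ and $x_j=z$, a mix writes $y+\theta_e(z-y)$ at $i$. This gives the factor $\theta_e$, provided that a third agent also holds $y$. We arrange this as follows.

Suppose that $i$ has a neighbor $k\ne j$ in the underlying graph. Place $z$ at $j$, place $y$ at the tail of an edge joining $i$ and $k$, and copy along that edge.

Otherwise $i$ is a leaf. Follow the path $i,j,\dots$ to the first vertex $u$ of degree at least three, which may be $j$ itself. The edges of this path are bridges, so they are present in both directions. By strong connectivity, there is an edge $(l,u)$ with $l$ off the path. Let $k\neq l$ be another neighbor of $u$ off the path. Place $z$ at $l$, and place $y$ at both $u$ and $k$ as above. Copy $y$ down the path to $i$, and then copy $z$ from $l$ down the path to $j$.

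*Regime (R).* Swaps permute the opinions arbitrarily. With $x_i=z$ and $x_j=y$, a co-mix gives the factor $\theta_e$. Since $n\ge3$, we can also arrange $x_i=y$ and $x_j=z$ with a spare copy of $y$. A co-mix then gives the factor $1-\theta_e$.

*Regime (U).* If the underlying graph is not a path, use (L). If it is a path, then $H$ is symmetric. Use swaps to reach $x_i=z$ and $x_j=y$, and apply a mix or a co-mix. ∎

**Lemma 3.** *Let $(\kappa_0,\dots,\kappa_n)$ be a probability vector that depends continuously on $\theta$, with $\kappa_0>0$. In each regime, the operation*
$$\mathbf x\mapsto\Bigl(\kappa_0x_1+\sum_{v=1}^n\kappa_vs_v\Bigr)\mathbf 1$$
*is attainable.*

*Proof.* Let $h\ge0$ be continuous on $\mathcal W$, and let $K\subset\mathcal W$ be compact. After multiplying by a cutoff equal to one on $K$, we may assume that $h$ is continuous on $[0,1]^E$. For $a\in\{0,\dots,m\}^E$, put
$$\mu_a=\prod_e\theta_e^{a_e}(1-\theta_e)^{m-a_e},\qquad N_a=\Bigl\lfloor h(a/m)\prod_e\tbinom m{a_e}\Bigr\rfloor.$$

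On $K$ we have $\mu_a\le q_K^m$, for some $q_K<1$. So $\sum_aN_a\mu_a$ differs from the $m$th Bernstein polynomial of $h$ by at most $(m+1)^{|E|}q_K^m$. By Bernstein's approximation theorem, it converges to $h$ uniformly on $K$. Since $\max_a\mu_a\to0$, it follows that
$$\prod_a(1-\mu_a)^{N_a}\to e^{-h}\quad\text{uniformly on }K.$$

Apply Lemma 2 exactly $N_a$ times for each $a$. This shows that $\mathbf x\mapsto(e^{-h}x_1+(1-e^{-h})s_v)\mathbf 1$ is attainable. Compose these operations for $v=1,\dots,n$, taking
$$e^{-h_v}=\frac{\kappa_0+\dots+\kappa_{v-1}}{\kappa_0+\dots+\kappa_v}.\qquad∎$$

We can now describe all possible stability sets.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) For every temporal graph, the set $S\subseteq\mathcal W$ on which the model is AS is a $G_\delta$ set. Suppose that, on $S$, the time averages of $\mathbf x[t]$ converge to $(\pi(\hat W)^\top\mathbf s)\mathbf 1$ for all $\mathbf x[0]$ and $\mathbf s$. Then $\pi$ is of Baire class one.*

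*(b) Conversely, fix one of the regimes (U), (L), (R). Take any $G_\delta$ set $S\subseteq\mathcal W$, any $\pi:S\to\Delta$ of Baire class one, and any positive integers $\ell_k$ with $\ell_k/\log k\to\infty$. There is a temporal graph in that regime with the following properties.*

1. *The model is AS for $\hat W\in S$, while $\Phi(t,0)\not\to0$ for $\hat W\notin S$.*
2. *For $\hat W\in S$, we have $\mathbf x[t]\to(\pi(\hat W)^\top\mathbf s)\mathbf 1$ outside a set of times of density zero. In particular, the time averages have this limit.*
3. *When time is cut into consecutive windows of lengths $\ell_1,\ell_2,\dots$, all but finitely many of them are WDTGs.*

*Proof.* (a) By monotonicity in $t$,
$$S=\bigcap_{\tau,m}\ \bigcup_{t\ge\tau}\{\hat W:\|\Phi(t,\tau)\|<1/m\},$$
and each set in braces is open. With $\mathbf x[0]=\mathbf s$, the average of $x_1$ up to time $T$ equals $\pi_T(\hat W)^\top\mathbf s$ for a continuous map $\pi_T:\mathcal W\to\Delta$. These maps converge to $\pi$ on $S$.

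(b) *Step 1: encoding the set.* Write $S=\bigcap_aO_a$, with decreasing open sets $O_a$. Choose continuous functions $\phi_a:\mathcal W\to[0,1]$ that are positive exactly on $O_a$. Let $\psi:\mathbb R\to[0,\frac12]$ be continuous, equal to $\frac12$ on $[-1,1]$, and zero outside $[-2,2]$.

For integers $a,b\ge1$, the function equal to $\psi(b-1/\phi_a)$ on $O_a$ and to zero elsewhere is continuous. At a point of $O_a$, it is nonzero for only finitely many $b$, and it equals $\frac12$ for at least one $b$. Enumerate all these functions as $g_1,g_2,\dots$. Then
$$\sum_mg_m=\infty\ \text{ on } S,\qquad g_m=0\ \text{ for all large } m \text{ at each point outside } S. \tag{6}$$

*Step 2: two kinds of blocks.* Let $\pi_m\to\pi$ on $S$, with each $\pi_m:\mathcal W\to\Delta$ continuous. By Lemma 3, there is a block $B_m$ that lies within $2^{-m-2}$ of
$$\mathbf x\mapsto\bigl((1-g_m)x_1+g_m\pi_m^\top\mathbf s\bigr)\mathbf 1 \tag{7}$$
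on the cube $K_m=[\frac1{m+2},1-\frac1{m+2}]^E$.

Next fix an edge $(1,i)$. Consider resetting $i$, copying $(1,i)$, and broadcasting from $i$. The result is $\mathbf x\mapsto x_1\mathbf 1$. Let $Z_r$ be the block obtained by replacing each of these $n$ copies by an $r$-fold soft copy.

This block has at most $2nr+1$ layers and lies within $2nq^r$ of $\mathbf x\mapsto x_1\mathbf 1$. It is a WDTG, because every agent ends with positive weight on $s_i$.

*Step 3: the temporal graph.* Choose integers $r_k$ with $r_k/\log k\to\infty$, $r_k=o(\ell_k)$ and $r_k=o(k)$. The finitely many windows with $\ell_k<(2n+2)r_k$ are left idle. Beyond them, choose indices $k_1<k_2<\cdots$ such that $B_m$ has at most $r_{k_m}$ layers.

Each remaining window $k$ consists of $B_m$ if $k=k_m$, followed in all cases by $Z_{r_k}$ and then by idle layers. Property 3 follows. The non-idle times have density zero, by the choice of $r_k$.

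*Step 4: the dynamics.* Fix $\hat W$. Let $\eta_k$ be the distance of window $k$ from its target, which is (7) if $k=k_m$ and $\mathbf x\mapsto x_1\mathbf 1$ otherwise. We have $\hat W\in K_m$ for large $m$, and $\sum_kq^{r_k}<\infty$. Hence $\sum_k\eta_k<\infty$.

The composition of windows $a,\dots,b$ lies within $\sum_{k\ge a}\eta_k$ of
$$\mathbf x\mapsto\bigl(cx_1+(1-c)\bar\pi^\top\mathbf s\bigr)\mathbf 1,\qquad c=\prod_{m:\,a\le k_m\le b}(1-g_m),$$
where $\bar\pi$ is a convex combination of vectors $\pi_m$ with $k_m\ge a$.

If $\hat W\in S$, then $c\to0$ as $b\to\infty$, by (6). Letting $a\to\infty$ afterwards proves AS. It also proves that the opinions at the ends of the windows converge to $(\pi^\top\mathbf s)\mathbf 1$. Idle layers do not change opinions, so property 2 follows.

If $\hat W\notin S$, then $c=1$ once $a$ is large. For such a fixed large $a$, the $(1,1)$ entry of the transition matrix over windows $a,\dots,b$ is at least $\frac12$ for all $b$.

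It remains to check that each earlier window has a positive $(1,1)$ entry. For $Z_r$ this holds because soft copies have positive diagonal and agent 1 is not reset. For $B_m$ it holds on $K_m$, since $g_m\le\frac12$. It then holds everywhere, because the zero pattern does not depend on $\hat W$. Thus $\Phi(t,0)\not\to0$. ∎

**Remark 2.** The logarithmic scale in property 3 cannot be lowered. By (4), a WDTG of length $\ell$ has $\|\Phi\|\le1-w^\ell$. If $\ell_k=o(\log k)$, then $\sum_kw^{\ell_k}=\infty$, and the model is AS for all admissible weights.

The case $S=\emptyset$ shows that [1, Theorem 1], which assumes infinitely many DTGs but places no condition on their lengths, needs such a condition. The bounded-length results [1, Theorem 3] and [4, Theorem 12] are unaffected.

**Remark 3.** Self-loops and reciprocity cannot be imposed together, by a classical argument [5]–[7]. Under both, the support of $\mathbf 1-\Phi(t,\tau)\mathbf 1$ only grows. In a step where it does not grow, no edge crosses its boundary, so the smallest positive entry does not decrease. Each of the at most $n$ growth steps costs a factor of at most $1/w$. Every WDTG therefore has $\|\Phi\|\le1-w^n$, and $S$ is either empty or all of $\mathcal W$.

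### A. Equilibria of the Periodically Switching Model

Suppose that the temporal graph is periodic and the model is ES. At each phase of the period, every opinion converges to a limit $\pi(\hat W)^\top\mathbf s$, with $\pi(\hat W)\in\Delta$ [1]. We determine which maps $\pi$ occur. For $e=(j,i)$, define the *trust ratio*
$$\xi_e=\frac{\hat w_{ij}}{\hat w_{ii}}=\frac{\theta_e}{1-\theta_e}.$$

When $H$ is symmetric and the layers are unrestricted, swaps let us treat the $n$ opinions as *registers*. Each of the following instructions is exact, takes $O(n)$ layers, and changes only the register $z$:

- load any $s_v$ into $z$;
- copy another register into $z$;
- for another register $y$ and any $e$, multiply $z-y$ by $\theta_e$ or by $1-\theta_e$.

**Theorem 4.** *Let Assumption 1 hold, with $H$ symmetric, $n\ge3$, and unrestricted layers. A map $\pi:\mathcal W\to\Delta$ gives the limit of some agent at some phase of a periodic ES temporal graph if and only if*
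$$\pi_v=\frac{P_v(\xi)}{P_1(\xi)+\dots+P_n(\xi)},\qquad v=1,\dots,n,$$
*for polynomials $P_v$ with nonnegative integer coefficients, not all zero. In that case, all agents can be given this limit at a common phase.*

*Proof.* *Necessity.* Follow influence backward in time. This defines a finite Markov chain on pairs (agent, phase), which is absorbed at $v$ when it meets an isolated agent $v$. Absorption is certain by ES, and $\pi$ is the absorption law.

We use the forest formula [16, Ch. 6, §3]. A forest chooses one transition out of each non-absorbing state, without creating a cycle. Its weight is the product of the chosen probabilities. The probability of absorption at $v$ is the total weight of the forests leading the starting state to $v$, divided by the total weight of all forests.

The transition probabilities out of a state are proportional to $1$ or to variables $\xi_e$. Their normalizing factors are common to all forests and cancel. This gives the stated form.

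*Sufficiency.* Write
$$\sum_vP_v(\xi)s_v=\sum_{k=1}^M\xi^{a(k)}s_{v(k)},$$
repeating monomials as needed. Let $m$ bound all the exponents, and put $C=\prod_e(1-\theta_e)^m$. Then each $\mu_k=C\xi^{a(k)}$ is a product of factors $\theta_e$ and $1-\theta_e$.

Fix one edge, with coordinate $\vartheta$. Use three registers $y,u,z$, starting from $y=u=x_1$. For $k=1,\dots,M$:

1. load $s_{v(k)}$ into $z$;
2. multiply $z-y$ by $\mu_k(1-\vartheta)^{k-1}$;
3. replace $u$ by $(1-\vartheta)u+\vartheta z$.

Term $k$ is later multiplied by $(1-\vartheta)^{M-k}$. At the end, therefore,
$$u-y=\vartheta(1-\vartheta)^{M-1}C\sum_vP_v(\xi)(s_v-y).$$
Broadcast $u$. The resulting block performs $\mathbf x\mapsto((1-\beta)x_1+\beta\pi^\top\mathbf s)\mathbf 1$ for some $\beta\in(0,1]$. Repeating it periodically proves the claim. ∎

**Example 2.** Take $P_1=\dots=P_n=1$. One periodic schedule, chosen without knowledge of $\hat W$, drives all opinions at one phase to the exact arithmetic mean of the innate opinions, for every $\hat W\in\mathcal W$. The bias cancels as in von Neumann's procedure for obtaining a fair coin (see [12]).

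## VII. Robustness of Stability

The robustness theorem of [1] assumes ES and allows small additive perturbations, which may change the graph. Here the graph is fixed, the weights may change by any amount within admissibility, and the decay may be nonuniform and subexponential.

**Theorem 5.** *Suppose that, for one admissible choice of weights on a temporal graph and for every $\tau$,*
$$\limsup_{t\to\infty}\ \frac{\log t}{t}\,\log\frac1{\|\Phi(t,\tau)\|}=\infty.$$
*Then the model is AS for every admissible choice of weights on that graph.*

*Proof.* Fix $\tau$. We may assume that $D=D(t,\tau)$ is always finite, since otherwise $\Phi$ eventually vanishes for all weights. By the lower bound in (4), there is a sequence of times along which $t/D=o(\log t)$.

For any $w'$-admissible weights, the upper bound in (4) gives, along that sequence,
$$\|\Phi(t,\tau)\|\le\exp\bigl(-D\,(w')^{nt/D}\bigr)=\exp\bigl(-t^{1-o(1)}\bigr)\to0.$$
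The norm is nonincreasing in $t$, so it tends to zero. ∎

Slightly below this rate, stability can fail under every change of the trust matrix.

**Theorem 6.** *Let Assumption 1 hold, with $H$ symmetric, $n\ge4$, and unrestricted layers. For every $\hat W_0\in\mathcal W$, there is a temporal graph such that, at $\hat W_0$ and for every $\tau$,*
$$\|\Phi(t,\tau)\|\le\exp\Bigl(-\frac{t}{(\log t)^{1+o(1)}}\Bigr)\qquad(t\to\infty),$$
*while the model is not AS at any other $\hat W\in\mathcal W$.*

*Proof.* *Step 1: products and complements.* A routine has *factor* $\mu$ if it replaces a register $z$ by $y+\mu(z-y)$ and preserves $y$. Running routines in succession multiplies their factors.

A routine with factor $\mu$ yields one with factor $1-\mu$, using one more register $y'$. Copy $y$ into $y'$. Run the routine with $(z,y')$ in the roles of $(y,z)$, which gives
$$y'=z+\mu(y-z)=y+(1-\mu)(z-y).$$
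Then copy $y'$ into $z$.

Let $\nu$ be a fixed product of factors $\theta_e$ and $1-\theta_e$. It follows that the factor
$$\kappa=\bigl(1-(1-\nu^r)^R\bigr)^m \tag{8}$$
can be realized with four registers and $O(mRr)$ layers.

*Step 2: locating the target.* Let $\theta^0$ correspond to $\hat W_0$, and fix an integer $a\ge1$. We claim that some such product $\nu$ and some $\beta>0$ satisfy
$$\alpha:=\nu(\theta^0)>\beta,\qquad \nu(\theta)\le\beta\ \text{ whenever }\|\theta-\theta^0\|_\infty\ge1/a. \tag{9}$$

For rational $p\in(0,1)^E$, put
$$L(\theta)=\sum_e\bigl[p_e\log\theta_e+(1-p_e)\log(1-\theta_e)\bigr].$$
Pinsker's inequality gives $L(p)-L(\theta)\ge2\|\theta-p\|_\infty^2$. Choose $p$ within $1/(2a)$ of $\theta^0$, and so close to it that $L(p)-L(\theta^0)<1/(2a^2)$. Every $\theta$ at distance at least $1/a$ from $\theta^0$ has $L(p)-L(\theta)\ge1/(2a^2)$. So $\nu=e^{NL}$ satisfies (9), where $N$ is a common denominator of the $p_e$.

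*Step 3: one round.* Given $k\ge2$, put $m=\lceil2\log k\rceil$. Let $r$ be the least positive integer with
$$2\log(2m)\,(\beta/\alpha)^r\le1/e,$$
and put $R=\lceil\alpha^{-r}\log(2m)\rceil$.

At $\theta^0$ we have $(1-\nu^r)^R\le1/(2m)$, so $\kappa\ge\frac12$. At distance at least $1/a$ from $\theta^0$, we have
$$1-(1-\nu^r)^R\le R\beta^r\le1/e,$$
so $\kappa\le k^{-2}$.

Round $k$ starts from $y=x_1$, loads $s_1$ into $z$, applies the factor (8), and broadcasts $z$. It performs
$$\mathbf x\mapsto\bigl((1-\kappa)x_1+\kappa s_1\bigr)\mathbf 1.$$
For fixed $a$ and large $k$, we have $r=O(\log\log m)$ and $R\le(\log m)^{O(1)}$. Hence there is $k_a$ such that round $k$ has at most $(\log k)^{1+1/a}$ layers for all $k\ge k_a$.

*Step 4: the temporal graph.* Take the $k_a$ increasing. Concatenate the rounds $k\ge k_1$, using the parameter $a$ for $k_a\le k<k_{a+1}$.

Every round that meets $[0,t)$ has length at most $(\log t)^{1+o(1)}$. So $[\tau,t)$ contains at least $t/(\log t)^{1+o(1)}$ complete rounds. At $\hat W_0$, each has transition norm at most $\frac12$, which gives the stated decay.

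At any other trust matrix, the factors satisfy $\kappa<1$ in every round and $\kappa\le k^{-2}$ for large $k$. The product of the numbers $1-\kappa$ is then positive, so $\Phi(t,0)\not\to0$. ∎

## VIII. Conclusion

We have identified how much of the stability of the Friedkin–Johnsen model is decided by its temporal graph.

1. For admissible weights, exponential forgetting is equivalent to linear growth of the defect order.
2. Decay sufficiently faster than $\exp(-t/\log t)$, as in Theorem 5, guarantees stability under every admissible reweighting. On symmetric trust graphs with at least four agents, this rate is optimal up to a factor $(\log t)^{o(1)}$ in the exponent.
3. Under Assumption 1, stability sets are arbitrary $G_\delta$ sets, and time-averaged consensus weights are arbitrary Baire class one functions of trust.

The constructions are existence results. Their blocks can be very long, and we make no claim that typical networks behave like them.

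Three questions remain open. The first is to remove the factor $(\log t)^{o(1)}$ between Theorems 5 and 6. The second is to describe the stability sets when self-loops are required and the trust graph is a path, or when self-trust is absent. The third is to find an exact analogue of the defect order for consensus without stubborn agents.
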